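# A short proof of the validity of resampling for smooth, possibly data-adaptive empirical copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojadinovic and Yi (2023) showed that drawing samples from a smooth, possibly data-adaptive empirical copula is an asymptotically valid bootstrap. We give a short proof of their theorem, under the same hypotheses, from textbook probability alone. Ranking and smoothing are regarded as a single displacement of the argument of an empirical distribution function. One first-order expansion then handles both operations, for the data and for the bootstrap samples alike. The same expansion reduces their companion theorem, on smooth sequential multiplier bootstraps, to the multiplier central limit theorem for the ordinary empirical process.

## 1. Introduction

Consider observations $\mathcal X_{1:n}=(\boldsymbol X_1,\dots,\boldsymbol X_n)$ from a stationary sequence in $\mathbb R^d$ whose distribution function (d.f.) $F$ has continuous margins $F_1,\dots,F_d$. By Sklar (1959), exactly one copula $C$ satisfies
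$$F(\boldsymbol x)=C\{F_1(x_1),\dots,F_d(x_d)\},\qquad \boldsymbol x\in\mathbb R^d .$$
The usual rank-based estimator of $C$, the empirical copula, is a step function. Segers, Sibuya and Tsukahara (2017) averaged it against binomial laws to obtain the empirical beta copula. Kojadinovic and Yi (2022) allowed general averaging laws that may depend on the data. Their class includes the recent tail-dependent estimators of Kojadinovic and Martini (2026).

Kiriliouk, Segers and Tsukahara (2021) proved that sampling from the empirical beta copula is a valid bootstrap. Theorem 3.5 of Kojadinovic and Yi (2023) extends this to data-adaptive smoothing. Its proof combines:

- strong uniform consistency of the smooth estimator and a conditional Donsker theorem;
- Hadamard differentiability of the copula map (Bücher and Volgushev, 2013);
- the functional delta method for the bootstrap;
- the equivalence of conditional and unconditional bootstrap validity (Bücher and Kojadinovic, 2019);
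- two smoothing lemmas of Kojadinovic and Yi (2022), which are then applied or adapted to five further remainder terms.

The first aim of this note is to prove that theorem without appealing to any of these results. A smooth empirical copula can be written as $\mathbb E\,G(\boldsymbol Z)$, where $G$ is an ordinary empirical d.f. and $\boldsymbol Z$ is a random point near the argument. Expanding this expression once gives a linearization for *any* sample whose empirical process, centered at $C$, has a continuous weak limit. A fourth-moment bound shows that the data and the bootstrap samples both qualify, and the theorem follows by subtraction.

The second aim is to recover the other validity result of Kojadinovic and Yi (2023), their Theorem 4.3 on multiplier replicates for time series. There we quote one research result, the multiplier central limit theorem. It involves no ranks, smoothing or partial derivatives, and the original proof uses it too. The results of Bücher et al. (2014) and Bücher and Kojadinovic (2016) on rank-based processes are no longer needed.

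Several of the underlying ideas are known. Treating interior and boundary coordinates separately goes back to Segers (2012). Segers, Sibuya and Tsukahara (2017) used the mean and variance of the smoothing law to control the bias. Without smoothing, Lemma A.1 below is essentially the differentiability result of Bücher and Volgushev (2013). Segers (2015) replaced the delta method by extended continuous mapping in a related setting. Centering a bootstrap sample at the true parameter is the device behind the bootstrap delta method (van der Vaart and Wellner, 1996, Section 3.9). The gain here comes from expanding ranks and smoothing together, and from a direct proof of joint convergence.

Section 2 introduces the estimators and states the linearization. Sections 3 and 4 state the two validity theorems, and Section 5 concludes. The proofs are in the appendices; the first theorem requires only Appendices A and B.

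Throughout, $\|\cdot\|$ is the supremum norm, $\leadsto$ is weak convergence as in van der Vaart and Wellner (1996), and $o_{\mathbb P}(1)$ refers to outer probability. For processes, $o_{\mathbb P}(1)$ is meant in supremum norm. Vectors are compared componentwise.

## 2. Smooth empirical copulas and their linearization

### 2.1. The estimators

Let $\boldsymbol x\in(\mathbb R^d)^m$ be a data set with rank vectors $\boldsymbol r_i$, where $r_{ij}=\sum_{t=1}^m\mathbf 1(x_{tj}\le x_{ij})$. Ties are allowed. For $\boldsymbol u\in[0,1]^d$, let $\nu^{\boldsymbol x}_{\boldsymbol u}$ be the law, measurable in $\boldsymbol x$, of a random vector $\boldsymbol W^{\boldsymbol x}_{\boldsymbol u}=(W^{\boldsymbol x}_{1,u_1},\dots,W^{\boldsymbol x}_{d,u_d})$ in $[0,1]^d$ with mean $\boldsymbol u$. The empirical copula of $\boldsymbol x$ and its smooth version are
$$C_{\boldsymbol x}(\boldsymbol u)=\frac1m\sum_{i=1}^m\mathbf 1(\boldsymbol r_i/m\le \boldsymbol u),\qquad C^\nu_{\boldsymbol x}(\boldsymbol u)=\int C_{\boldsymbol x}\,\mathrm d\nu^{\boldsymbol x}_{\boldsymbol u}.$$
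For $\boldsymbol x=\mathcal X_{k:l}=(\boldsymbol X_k,\dots,\boldsymbol X_l)$ we write $C_{k:l}$ and $C^\nu_{k:l}$.

The next three conditions are Conditions 2.8, 2.9 and 2.4–2.6 of Kojadinovic and Yi (2023).

**Condition 2.1 (Partial derivatives).** For each $j$, $\dot C_j=\partial C/\partial u_j$ exists and is continuous on $\{\boldsymbol u\in[0,1]^d:0<u_j<1\}$.

We put $\dot C_j=0$ elsewhere. A copula is nondecreasing and 1-Lipschitz in each coordinate, so $0\le\dot C_j\le1$.

**Condition 2.2 (Spread of the smoothing laws).** For some $\kappa>0$ and all $m$, $\boldsymbol x\in(\mathbb R^d)^m$, $\boldsymbol u$ and $j$,
$$\operatorname{Var}(W^{\boldsymbol x}_{j,u_j})\le\kappa u_j(1-u_j)/m .$$

The Dirac laws $\nu^{\boldsymbol x}_{\boldsymbol u}=\delta_{\boldsymbol u}$, which give $C^\nu_{\boldsymbol x}=C_{\boldsymbol x}$, satisfy Condition 2.2.

**Condition 2.3 (Shape of the smoothing laws).** For all $m$ and $\boldsymbol x\in(\mathbb R^d)^m$:

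1. each $W^{\boldsymbol x}_{j,t}$ takes values in $\{0,1/m,\dots,1\}$;
2. for $w\in[0,1)$, $\bar F^{\boldsymbol x}_{j,t}(w)=\mathbb P(W^{\boldsymbol x}_{j,t}>w)$ is nondecreasing and right-continuous in $t$;
3. the vectors $\boldsymbol W^{\boldsymbol x}_{\boldsymbol u}$ have a survival copula $\bar C^{\boldsymbol x}$ that does not depend on $\boldsymbol u$.

Under Condition 2.3, $C^\nu_{\boldsymbol x}$ is the average over $i$ of the functions
$$\boldsymbol u\mapsto\mathbb P(\boldsymbol W^{\boldsymbol x}_{\boldsymbol u}\ge\boldsymbol r_i/m)=\bar C^{\boldsymbol x}\Big\{\bar F^{\boldsymbol x}_{1,u_1}\Big(\frac{r_{i1}-1}m\Big),\dots,\bar F^{\boldsymbol x}_{d,u_d}\Big(\frac{r_{id}-1}m\Big)\Big\}.\tag{2.1}$$
Since $W^{\boldsymbol x}_{j,0}=0$ and $W^{\boldsymbol x}_{j,1}=1$, the $j$th argument on the right is a d.f. in $u_j$. Hence (2.1) is a d.f. If $\boldsymbol x$ has no ties, the $j$th margin of $C^\nu_{\boldsymbol x}$ is $\mathbb E\lfloor mW^{\boldsymbol x}_{j,u_j}\rfloor/m=u_j$, so $C^\nu_{\boldsymbol x}$ is a copula.

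### 2.2. A linearization valid for arbitrary samples

Let $\boldsymbol u^{(j)}$ be $\boldsymbol u$ with every coordinate but the $j$th replaced by 1. For bounded $f$, define
$$Lf(\boldsymbol u)=f(\boldsymbol u)-\sum_{j=1}^d\dot C_j(\boldsymbol u)f(\boldsymbol u^{(j)}).$$
The map $L$ is linear, with $\|Lf\|\le(d+1)\|f\|$. Under Condition 2.1 it has two immediate properties.

- **(L1)** If $f$ is continuous and $f(\boldsymbol u^{(j)})=0$ whenever $u_j\in\{0,1\}$, then $Lf$ is continuous.
- **(L2)** If $f$ is a multiple of a difference of two copulas, then $Lf=f$.

The following result is proven in Appendix A.

**Proposition 2.4 (Linearization).** *Assume Conditions 2.1 and 2.2. For each $n$, consider $n$ random points of $(0,1]^d$ with an arbitrary joint law and empirical d.f. $G_n$, and let $\mathcal Y_n$ be any data set with the same ranks. If $\mathbb G_n=\sqrt n(G_n-C)$ converges weakly in $\ell^\infty([0,1]^d)$ to a process with continuous trajectories, then*
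$$\sqrt n(C^\nu_{\mathcal Y_n}-C)=L\mathbb G_n+o_{\mathbb P}(1),\qquad \sqrt n(C_{\mathcal Y_n}-C)=L\mathbb G_n+o_{\mathbb P}(1).$$

For the data, the relevant points are $\boldsymbol U_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$, which have d.f. $C$. Outside a null set, they lie in $(0,1]^d$ and have the same ranks as the $\boldsymbol X_i$ in every substretch. Such null sets are discarded from now on.

## 3. Bootstrap by sampling from the estimator in the i.i.d. case

Suppose that the $\boldsymbol X_i$ are i.i.d. and that Condition 2.3 holds. There are almost surely no ties, so $C^\nu_{1:n}$ is a copula. One samples from it by choosing $i$ uniformly and drawing from (2.1).

Given the data, let $\mathcal V^{[1]}$ and $\mathcal V^{[2]}$ be independent random samples of size $n$ from $C^\nu_{1:n}$. Set
$$C^{\#,[b]}_{1:n}=C_{\mathcal V^{[b]}},\qquad C^{\#,\nu,[b]}_{1:n}=C^\nu_{\mathcal V^{[b]}} .$$
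The smoothing laws in the second estimator are thus recomputed from the bootstrap sample.

Let $\mathbb B,\mathbb B^{[1]},\mathbb B^{[2]}$ be independent centered Gaussian processes with continuous trajectories and covariance $C(\boldsymbol u\wedge\boldsymbol v)-C(\boldsymbol u)C(\boldsymbol v)$. The main theorem is proven in Appendix B.

**Theorem 3.1 (Kojadinovic and Yi, 2023, Theorem 3.5).** *If the observations are i.i.d. and Conditions 2.1–2.3 hold, then both*
$$\sqrt n\,\big(C_{1:n}-C,\ C^{\#,[1]}_{1:n}-C_{1:n},\ C^{\#,[2]}_{1:n}-C_{1:n}\big)$$
*and*
$$\sqrt n\,\big(C^\nu_{1:n}-C,\ C^{\#,\nu,[1]}_{1:n}-C^\nu_{1:n},\ C^{\#,\nu,[2]}_{1:n}-C^\nu_{1:n}\big)$$
*converge weakly to $(L\mathbb B,L\mathbb B^{[1]},L\mathbb B^{[2]})$ in $\{\ell^\infty([0,1]^d)\}^3$.*

## 4. Smooth sequential multiplier bootstraps in the time series case

### 4.1. Replicates and conditions

Let $\Lambda=\{(s,t):0\le s\le t\le1\}$. For $(s,t)\in\Lambda$, write $k=\lfloor ns\rfloor+1$, $l=\lfloor nt\rfloor$ and $m=l-k+1$. All processes below are zero when $m=0$, and $L$ acts on their last argument. The process to be resampled is
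$$\mathbb C^\nu_n(s,t,\boldsymbol u)=\frac m{\sqrt n}\{C^\nu_{k:l}(\boldsymbol u)-C(\boldsymbol u)\}.$$

Let $(\xi^{[b]}_{i,n})_{i\in\mathbb Z}$, $b\in\mathbb N$, be independent copies of a stationary sequence $(\xi_{i,n})_{i\in\mathbb Z}$ with mean 0 and variance 1, independent of the data. Let $\dot C_{j,k:l}$ be an estimator of $\dot C_j$ computed from $\mathcal X_{k:l}$.

There are two kinds of replicates, according to whether the *reference stretch* $\rho$ is $1{:}n$ or $k{:}l$. Kojadinovic and Yi (2023) mark them with a hat and a check, respectively. With $\hat{\boldsymbol U}^\rho_i$ the rank vector of $\boldsymbol X_i$ in $\mathcal X_\rho$ divided by the length of $\rho$, put
$$\mathbb B^{[b],\nu}_n(s,t,\boldsymbol u)=\int\frac1{\sqrt n}\sum_{i=k}^l\xi^{[b]}_{i,n}\{\mathbf 1(\hat{\boldsymbol U}^\rho_i\le\boldsymbol w)-C_\rho(\boldsymbol w)\}\,\mathrm d\nu^{\mathcal X_\rho}_{\boldsymbol u}(\boldsymbol w),$$
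$$\mathbb C^{[b],\nu}_n(s,t,\boldsymbol u)=\mathbb B^{[b],\nu}_n(s,t,\boldsymbol u)-\sum_{j=1}^d\dot C_{j,\rho}(\boldsymbol u)\,\mathbb B^{[b],\nu}_n(s,t,\boldsymbol u^{(j)}).$$
Dirac smoothing laws give the non-smooth replicate $\mathbb C^{[b]}_n$.

**Condition 4.1 (Derivative estimators).** The $|\dot C_{j,k:l}|$ are bounded by a common constant and, for every $\eta\in(0,1/2)$,
$$e_n(\eta)=\max_j\ \sup_{t-s\ge\eta}\ \sup_{\boldsymbol u:\,u_j\in[\eta,1-\eta]}|\dot C_{j,k:l}(\boldsymbol u)-\dot C_j(\boldsymbol u)|=o_{\mathbb P}(1).$$

**Condition 4.2 (Observations and multipliers).** Either (i) or (ii) holds.

(i) The observations are i.i.d. The multipliers are i.i.d., with a law not depending on $n$, and $\int_0^\infty\mathbb P(|\xi_{0,n}|>x)^{1/2}\,\mathrm dx<\infty$.

(ii) The strong mixing coefficients of the observations are $O(r^{-a})$ at lag $r$, with $a>3+3d/2$. The multipliers form an $\ell_n$-dependent sequence, where $\ell_n\to\infty$ and $\ell_n=O(n^{1/2-\gamma})$ for some $\gamma\in(0,1/2)$. Each of their absolute moments is bounded in $n$. Finally, $\mathbb E(\xi_{0,n}\xi_{h,n})=\varphi(h/\ell_n)$ for an even function $\varphi:\mathbb R\to[0,1]$ that is continuous at 0, equals 1 there and vanishes outside $[-1,1]$.

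### 4.2. Asymptotic validity

Define the unobservable processes
$$\mathbb B_n(s,t,\boldsymbol u)=\frac1{\sqrt n}\sum_{i=k}^l\{\mathbf 1(\boldsymbol U_i\le\boldsymbol u)-C(\boldsymbol u)\},$$
$$\mathbb M^{[b]}_n(s,t,\boldsymbol u)=\frac1{\sqrt n}\sum_{i=k}^l\xi^{[b]}_{i,n}\{\mathbf 1(\boldsymbol U_i\le\boldsymbol u)-C(\boldsymbol u)\}.$$
The multiplier central limit theorem states that, under Condition 4.2,
$$(\mathbb B_n,\mathbb M^{[1]}_n,\mathbb M^{[2]}_n)\leadsto(\mathbb B_C,\mathbb B^{[1]}_C,\mathbb B^{[2]}_C)\quad\text{in }\{\ell^\infty(\Lambda\times[0,1]^d)\}^3,\tag{4.1}$$
where the limits are independent copies of a centered Gaussian process with continuous trajectories.

Under (ii), this is Theorem 2.1 of Bücher and Kojadinovic (2016). Under (i), Theorem 1 of Holmes, Kojadinovic and Quessy (2013) gives the convergence of each component. Joint convergence then follows from the multivariate central limit theorem, the components being uncorrelated. Both references take $s=0$, and general $s$ is obtained by differencing.

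The next theorem is deduced from (4.1) in Appendix C.

**Theorem 4.3 (Kojadinovic and Yi, 2023, Theorem 4.3).** *Assume Conditions 2.1, 2.2, 4.1 and 4.2. For either choice of $\rho$, we have $\|\mathbb C^{[b],\nu}_n-\mathbb C^{[b]}_n\|=o_{\mathbb P}(1)$ for every $b$, and*
$$(\mathbb C^\nu_n,\mathbb C^{[1],\nu}_n,\mathbb C^{[2],\nu}_n)\leadsto(L\mathbb B_C,L\mathbb B^{[1]}_C,L\mathbb B^{[2]}_C)\quad\text{in }\{\ell^\infty(\Lambda\times[0,1]^d)\}^3 .$$

## 5. Conclusion

To first order, ranking a sample and smoothing its empirical copula amounts to applying $L$ to its empirical process. This holds however the sample was generated and however the smoothing laws depend on it, provided that the empirical process has a continuous limit and the variance bound holds. A bootstrap sample therefore needs no separate analysis of ranks or smoothing. Its empirical process is asymptotically an independent Brownian bridge plus the estimation error of $C^\nu_{1:n}$, and $L$ leaves that error unchanged.

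## Appendix A: Proof of Proposition 2.4

Take $m$ points $\boldsymbol y=(\boldsymbol y_1,\dots,\boldsymbol y_m)$ of $(0,1]^d$, with ranks $\boldsymbol r_i$, empirical d.f. $G$ and marginal empirical d.f.s $G_j$. Define
$$q_j(w)=\max\big(\{0\}\cup\{y_{ij}:G_j(y_{ij})\le w\}\big),\qquad \boldsymbol q(\boldsymbol w)=(q_1(w_1),\dots,q_d(w_d)).$$
Since $r_{ij}/m=G_j(y_{ij})$,
$$\mathbf 1(\boldsymbol r_i/m\le\boldsymbol w)=\mathbf 1\{\boldsymbol y_i\le\boldsymbol q(\boldsymbol w)\},\qquad\text{so that}\qquad C_{\boldsymbol y}=G\circ\boldsymbol q.\tag{A.1}$$
We have $G_j\{q_j(w)\}\le w$. If the inequality is strict, $G_j$ exceeds $w$ at the next sample value. The gap is therefore at most one jump of $G_j$, and
$$|w-G_j\{q_j(w)\}|\le2\|G-\Gamma\|\quad\text{for every continuous }\Gamma:[0,1]^d\to\mathbb R.\tag{A.2}$$

The proof uses two lemmas. In the first, the samples are deterministic and only $\boldsymbol W_n$ is random.

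**Lemma A.1.** *Assume Condition 2.1. Consider samples in $(0,1]^d$ of sizes $m=m_n\to\infty$, with associated maps $G_n$ and $\boldsymbol q_n$. Suppose that $f_n=\sqrt m(G_n-C)$ converges uniformly to a continuous $f$. Let $\boldsymbol u_n\to\boldsymbol u$, and let $\boldsymbol W_n\in[0,1]^d$ have mean $\boldsymbol u_n$ and $\operatorname{Var}(W_{nj})\le\kappa u_{nj}(1-u_{nj})/m$. Then $\boldsymbol Z_n=\boldsymbol q_n(\boldsymbol W_n)\to\boldsymbol u$ in probability, and*
$$\sqrt m\,\{\mathbb E\,G_n(\boldsymbol Z_n)-C(\boldsymbol u_n)\}\to Lf(\boldsymbol u).$$

*Proof.* Split the displacement $\sqrt m(Z_{nj}-u_{nj})$ into
$$Y_{nj}=\sqrt m(W_{nj}-u_{nj})\qquad\text{and}\qquad H_{nj}=\sqrt m(Z_{nj}-W_{nj}).$$
By assumption, $\mathbb EY_{nj}=0$ and $\mathbb EY_{nj}^2\le\kappa u_{nj}(1-u_{nj})$. By (A.2) with $\Gamma=C+f/\sqrt m$,
$$|H_{nj}+f_n(\boldsymbol Z_n^{(j)})|=\sqrt m\,|G_{nj}(Z_{nj})-W_{nj}|\le2\|f_n-f\|\to0 .$$
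Thus the $H_{nj}$ are uniformly bounded, and $\boldsymbol Z_n\to\boldsymbol u$ in probability. It follows that $f_n(\boldsymbol Z_n)\to f(\boldsymbol u)$ and $H_{nj}\to-f(\boldsymbol u^{(j)})$ in probability and, by boundedness, in mean.

Move from $\boldsymbol u_n$ to $\boldsymbol Z_n$ one coordinate at a time. This gives
$$C(\boldsymbol Z_n)-C(\boldsymbol u_n)=\sum_{j=1}^dA_{nj}(Z_{nj}-u_{nj}),$$
where $A_{nj}\in[0,1]$ is the difference quotient of $C$ along the $j$th move, taken to be $\dot C_j(\boldsymbol u)$ if that move is null. Hence
$$\sqrt m\,\{\mathbb E\,G_n(\boldsymbol Z_n)-C(\boldsymbol u_n)\}=\mathbb Ef_n(\boldsymbol Z_n)+\sum_{j=1}^d\mathbb E\{A_{nj}(Y_{nj}+H_{nj})\}.$$
It remains to show that the $j$th summand tends to $-\dot C_j(\boldsymbol u)f(\boldsymbol u^{(j)})$.

If $0<u_j<1$, the mean value theorem and Condition 2.1 give $A_{nj}\to\dot C_j(\boldsymbol u)$ in probability, hence in mean square. By the Cauchy–Schwarz inequality, the summand equals $\dot C_j(\boldsymbol u)\,\mathbb E(Y_{nj}+H_{nj})+o(1)$, which has the required limit.

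If $u_j\in\{0,1\}$, then $f(\boldsymbol u^{(j)})=\lim f_n(\boldsymbol u^{(j)})=0$ and $\mathbb EY_{nj}^2\to0$. The absolute value of the summand is at most $\mathbb E|Y_{nj}|+\mathbb E|H_{nj}|\to0$. ∎

The second lemma turns limits along sequences into uniform limits in probability. It is a form of the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1), and is proven in the same way.

**Lemma A.2.** *Let $T_n\leadsto T$ in a metric space, where $T$ takes its values in a set $\mathcal D$. Let $R_n(\omega,\cdot)$ be real functions on a compact metric space. Suppose that $R_n(\omega_n,z_n)\to0$ whenever, along a subsequence, $z_n$ converges and $T_n(\omega_n)$ converges to a point of $\mathcal D$. Then $\|R_n\|=o_{\mathbb P}(1)$.*

*Proof.* Fix $\varepsilon>0$. Let $E_n=\{\|R_n\|>\varepsilon\}$, and let $\mathcal F_p$ be the closure of $\bigcup_{n\ge p}T_n(E_n)$.

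A point of $\mathcal D\cap\bigcap_p\mathcal F_p$ would be a subsequential limit of $T_n(\omega_n)$ with $\omega_n\in E_n$. Choosing $z_n$ with $|R_n(\omega_n,z_n)|>\varepsilon$ and extracting a convergent subsequence would contradict the hypothesis. So there is no such point. By the portmanteau theorem,
$$\limsup_n\mathbb P^*(E_n)\le\mathbb P(T\in\mathcal F_p),$$
and the right-hand side decreases to 0 as $p\to\infty$. ∎

**Proof of Proposition 2.4.** Apply Lemma A.2 with $T_n=\mathbb G_n$, $\mathcal D$ the continuous functions and $R_n=\sqrt n(C^\nu_{\mathcal Y_n}-C)-L\mathbb G_n$. Take outcomes along which $\mathbb G_n\to f$ uniformly with $f$ continuous, and let $\boldsymbol u_n\to\boldsymbol u$.

By (A.1) and Lemma A.1 with $\boldsymbol W_n\sim\nu^{\mathcal Y_n}_{\boldsymbol u_n}$, we have $\sqrt n(C^\nu_{\mathcal Y_n}-C)(\boldsymbol u_n)\to Lf(\boldsymbol u)$. Also $L\mathbb G_n(\boldsymbol u_n)\to Lf(\boldsymbol u)$, because $L\mathbb G_n\to Lf$ uniformly and $Lf$ is continuous by (L1). This proves the first claim. The second is its Dirac case. ∎

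## Appendix B: Proof of Theorem 3.1

Write $\operatorname{osc}(f,\delta)=\sup\{|f(\boldsymbol u)-f(\boldsymbol v)|:\max_j|u_j-v_j|\le\delta\}$. We first bound this modulus uniformly over all copulas. The coordinatewise use of Doob's inequality is classical (Wichura, 1969; Cairoli, 1970), and much finer oscillation bounds can be found in Einmahl (1987).

**Lemma B.1.** *Let $G$ be the empirical d.f. of an i.i.d. sample $\boldsymbol V_1,\dots,\boldsymbol V_n$ from a copula $D$, and let $\alpha=\sqrt n(G-D)$. There is a constant $K_d$, depending only on $d$, such that*
$$\mathbb E\operatorname{osc}(\alpha,1/p)^4\le K_d\,(1/p+1/n),\qquad p\in\mathbb N .$$

*Proof.* Consider the $dp$ strips $S=\{\boldsymbol v:(r-1)/p<v_j\le r/p\}$, each of probability $1/p$. Put
$$\alpha_S(\boldsymbol u)=\frac1{\sqrt n}\sum_{i=1}^n\{\mathbf 1(\boldsymbol V_i\in S,\boldsymbol V_i\le\boldsymbol u)-\mathbb P(\boldsymbol V_i\in S,\boldsymbol V_i\le\boldsymbol u)\}.$$
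When $u_j$ moves within $[(r-1)/p,r/p]$, the functions $\alpha$ and $\alpha_S$ have the same increment. A move of length at most $1/p$ is covered by two such intervals, so
$$\operatorname{osc}(\alpha,1/p)\le4d\max_S\|\alpha_S\| .$$

Fix $S$ and let $M(\boldsymbol u)=\sum_i\epsilon_i\mathbf 1(\boldsymbol V_i\in S,\boldsymbol V_i\le\boldsymbol u)$, where the $\epsilon_i$ are independent uniform signs, independent of the sample. The symmetrization inequality (van der Vaart and Wellner, 1996, Lemma 2.3.1) gives $\mathbb E\|\alpha_S\|^4\le16n^{-2}\,\mathbb E\|M\|^4$.

Condition on the sample. For $h=1,\dots,d$, the process
$$t\mapsto\max_{u_{h+1},\dots,u_d}|M(1,\dots,1,t,u_{h+1},\dots,u_d)|$$
is a maximum of finitely many absolute values of martingales for the filtration $\sigma(\epsilon_i:V_{ih}\le t)$. It is therefore a nonnegative submartingale. Doob's inequality, applied for $h=1,\dots,d$ in turn, yields
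$$\mathbb E_\epsilon\|M\|^4\le(4/3)^{4d}\,\mathbb E_\epsilon M(1,\dots,1)^4\le3(4/3)^{4d}N^2,$$
where $N$ is the number of sample points in $S$. As $N$ is Binomial$(n,1/p)$, we have $n^{-2}\mathbb EN^2\le p^{-2}+(np)^{-1}$. Summing over the $dp$ strips completes the proof. ∎

Let $\alpha_n=\sqrt n(G_n-C)$, where $G_n$ is now the empirical d.f. of the i.i.d. vectors $\boldsymbol U_1,\dots,\boldsymbol U_n$.

**Lemma B.2.** *Let $D_n$ be a copula depending measurably on the data, with $\|D_n-C\|=o_{\mathbb P}(1)$. Let $G_n^{[1]},G_n^{[2]}$ be the empirical d.f.s of two conditionally independent random samples of size $n$ from $D_n$, and let $\alpha^{[b]}_n=\sqrt n(G^{[b]}_n-D_n)$. Then*
$$(\alpha_n,\alpha^{[1]}_n,\alpha^{[2]}_n)\leadsto(\mathbb B,\mathbb B^{[1]},\mathbb B^{[2]}).$$

*Proof.* Apply Lemma B.1 to $\alpha_n$ and, conditionally on the data, to $\alpha_n^{[b]}$. By Markov's inequality, all three processes are asymptotically uniformly equicontinuous in probability. Weak convergence to a limit with continuous trajectories thus reduces to finite-dimensional convergence (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7, Addendum 1.5.8).

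Let $a_0,a_1,a_2$ be finite linear combinations of point evaluations. Given the data, $a_b(\alpha_n^{[b]})$ is $n^{-1/2}$ times a sum of $n$ i.i.d. centered variables bounded by a constant. Their variance $\sigma^2_{n,b}$ is a fixed linear combination of terms $D_n(\boldsymbol u\wedge\boldsymbol v)-D_n(\boldsymbol u)D_n(\boldsymbol v)$. It therefore tends in probability to $\sigma_b^2=\operatorname{Var}a_b(\mathbb B)$, and
$$\mathbb E\big(e^{\mathrm ia_b(\alpha^{[b]}_n)}\mid\mathcal X_{1:n}\big)=\Big\{1-\frac{\sigma_{n,b}^2}{2n}+O(n^{-3/2})\Big\}^n\to e^{-\sigma_b^2/2}\quad\text{in probability.}$$
Conditional independence, bounded convergence and the central limit theorem for $a_0(\alpha_n)$ now give
$$\mathbb E\,e^{\mathrm i\{a_0(\alpha_n)+a_1(\alpha_n^{[1]})+a_2(\alpha_n^{[2]})\}}\to e^{-(\sigma_0^2+\sigma_1^2+\sigma_2^2)/2},$$
where $\sigma_0^2=\operatorname{Var}a_0(\mathbb B)$. ∎

**Proof of Theorem 3.1.** Lemma B.2 with $D_n=C$ gives $\alpha_n\leadsto\mathbb B$. Put $\beta_n=\sqrt n(C^\nu_{1:n}-C)$. Proposition 2.4, applied to the data, yields
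$$\beta_n=L\alpha_n+o_{\mathbb P}(1),\qquad\sqrt n(C_{1:n}-C)=\beta_n+o_{\mathbb P}(1).\tag{B.1}$$
In particular, Lemma B.2 applies with $D_n=C^\nu_{1:n}$. The empirical d.f. of $\mathcal V^{[b]}$ therefore satisfies
$$\sqrt n(G^{[b]}_n-C)=\alpha_n^{[b]}+\beta_n\leadsto\mathbb B^{[b]}+L\mathbb B,$$
and the limit has continuous trajectories by (L1). So Proposition 2.4 applies to $\mathcal V^{[b]}$ as well. Since $L\beta_n=\beta_n$ by (L2), both $\sqrt n(C^{\#,[b]}_{1:n}-C)$ and $\sqrt n(C^{\#,\nu,[b]}_{1:n}-C)$ equal
$$L\alpha^{[b]}_n+\beta_n+o_{\mathbb P}(1).$$
Subtracting $\beta_n$ and using (B.1), each triple in the theorem equals $(L\alpha_n,L\alpha_n^{[1]},L\alpha_n^{[2]})+o_{\mathbb P}(1)$. The result follows from Lemma B.2 and the continuity of $L$. ∎

## Appendix C: Proof of Theorem 4.3

Fix $b$ and let $S_{k:l}=\sum_{i=k}^l\xi^{[b]}_{i,n}$. The following lemma controls the effect of centering the replicates at an estimate of $C$.

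**Lemma C.1.** *Under Condition 4.2,*
$$\Xi_n=\max_{1\le k\le l\le n}\frac{|S_{k:l}|}{\max(l-k+1,\sqrt n)}=o_{\mathbb P}(1).$$

*Proof.* Let $p=\lceil\sqrt n\rceil$, and let $S_n^*$ be the maximum of $|S_{k:l}|$ over stretches of length at most $p$. A stretch of length $m$ splits into at most $m/\sqrt n+1$ such stretches, so $\Xi_n\le2S_n^*/\sqrt n$.

Under (i), $S_n^*/\sqrt n=o_{\mathbb P}(1)$ by Donsker's invariance principle, because $p/n\to0$.

Under (ii), put $h=\lfloor\ell_n\rfloor+1$ and split a stretch of length at most $p$ into residue classes modulo $h$. Each class contributes at most $p/h+1$ independent centered terms. For $r\ge2$, the Minkowski and Marcinkiewicz–Zygmund inequalities give, uniformly over these stretches,
$$(\mathbb E|S_{k:l}|^r)^{1/r}=O\{h(p/h+1)^{1/2}\}=O(n^{(1-\gamma)/2}).$$
There are at most $n^2$ stretches, so $\mathbb E(S_n^*/\sqrt n)^r=O(n^{2-r\gamma/2})$. Take $r>4/\gamma$. ∎

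**Proof of Theorem 4.3.** It suffices to show that
$$\mathbb C_n^\nu=L\mathbb B_n+o_{\mathbb P}(1),\qquad\mathbb C^{[b],\nu}_n=L\mathbb M_n^{[b]}+o_{\mathbb P}(1).\tag{C.1}$$
Indeed, the second relation and its Dirac case give the first claim, and (4.1) then gives the joint convergence.

Choose $\eta_n\to0$ slowly enough that $e_n(\eta_n)=o_{\mathbb P}(1)$. We apply Lemma A.2 with $T_n=(\mathbb B_n,\mathbb M_n^{[b]},\Xi_n,e_n(\eta_n))$. Thus take outcomes along which
$$\mathbb B_n\to f,\qquad\mathbb M^{[b]}_n\to g,\qquad\Xi_n\to0,\qquad e_n(\eta_n)\to0,$$
where the first two limits are uniform and $f,g$ are continuous. Let $(s_n,t_n,\boldsymbol u_n)\to(s,t,\boldsymbol u)$, and let $k,l,m$ correspond to $(s_n,t_n)$. We may assume that $m\ge1$, since the remainders in (C.1) vanish otherwise.

Like $\mathbb B_n$ and $\mathbb M_n^{[b]}$, the functions $f$ and $g$ vanish when their two time arguments coincide, and at $\boldsymbol v^{(j)}$ when $v_j\in\{0,1\}$. As in (L1), $Lf$ and $Lg$ are therefore continuous. We only need to show that, at $(s_n,t_n,\boldsymbol u_n)$, the left-hand sides in (C.1) tend to $Lf(s,t,\boldsymbol u)$ and $Lg(s,t,\boldsymbol u)$.

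*The process $\mathbb C_n^\nu$.* Let $G$ and $\boldsymbol q$ be computed from $\boldsymbol U_k,\dots,\boldsymbol U_l$. If $s<t$, then $m/n\to t-s$ and $\sqrt m(G-C)\to f(s,t,\cdot)/\sqrt{t-s}$ uniformly. The required limit follows from (A.1) and Lemma A.1.

Suppose that $s=t$. By (A.2) with $\Gamma=C$, we have $|q_j(w)-w|\le3\|G-C\|$, so $\|C_{k:l}-C\|\le(1+3d)\|G-C\|$. The Lipschitz property of $C$ and Condition 2.2 then give
$$|\mathbb C^\nu_n(s_n,t_n,\boldsymbol u_n)|\le(1+3d)\|\mathbb B_n(s_n,t_n,\cdot)\|+d\sqrt{\kappa m/n}\to0=Lf(s,s,\boldsymbol u).$$

*The process $\mathbb B_n^{[b],\nu}$.* Now compute $G$ and $\boldsymbol q$ from the $\boldsymbol U_i$ in the reference stretch $\rho$. Let $\boldsymbol Z_n=\boldsymbol q(\boldsymbol W_n)$ with $\boldsymbol W_n\sim\nu^{\mathcal X_\rho}_{\boldsymbol u_n}$. By (A.1), with expectations taken over $\boldsymbol W_n$ only,
$$\mathbb B^{[b],\nu}_n(s_n,t_n,\boldsymbol u_n)=\mathbb E\,\mathbb M^{[b]}_n(s_n,t_n,\boldsymbol Z_n)-\frac{S_{k:l}}{\sqrt n}\,\mathbb E\,(G-C)(\boldsymbol Z_n).$$
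For both choices of $\rho$, $\|G-C\|\le\min(1,\sqrt n\,\|\mathbb B_n\|/m)$. The last term is thus at most $(1+\|\mathbb B_n\|)\,\Xi_n\to0$ in absolute value.

The first term tends to $g(s,t,\boldsymbol u)$. When $s<t$, this is because $\boldsymbol Z_n\to\boldsymbol u$ in probability by Lemma A.1. When $s=t$, it is because $\|\mathbb M_n^{[b]}(s_n,t_n,\cdot)\|\to0$. The same argument applies with $\boldsymbol u_n^{(j)}$ in place of $\boldsymbol u_n$.

*The process $\mathbb C_n^{[b],\nu}$.* If $s<t$ and $0<u_j<1$, then $\dot C_{j,\rho}(\boldsymbol u_n)\to\dot C_j(\boldsymbol u)$, by Condition 2.1 and because $e_n(\eta_n)\to0$. Otherwise $g(s,t,\boldsymbol u^{(j)})=0$, while $\dot C_{j,\rho}$ stays bounded. In either case,
$$\dot C_{j,\rho}(\boldsymbol u_n)\,\mathbb B^{[b],\nu}_n(s_n,t_n,\boldsymbol u_n^{(j)})\to\dot C_j(\boldsymbol u)\,g(s,t,\boldsymbol u^{(j)}).$$
Hence $\mathbb C_n^{[b],\nu}(s_n,t_n,\boldsymbol u_n)\to Lg(s,t,\boldsymbol u)$, which proves (C.1). ∎
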